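# Generalization Error Bounds for DECONET that Depend on Neither Depth nor Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** DECONET is an unfolding network for Compressed Sensing whose $L$ layers share a learnable analysis operator $W\in\mathbb R^{N\times n}$. Kouni and Panagakis bounded its generalization error on $s$ samples by a quantity of order $\sqrt{NnL/s}$, and asked whether $L$ and $N$ can be removed. We remove both when the effective step sizes are constant. The new bound is of order $\sqrt{1+\kappa}\,(n^3\log s/s)^{1/8}$, where $\kappa=\max_j\|Wx_j\|_1$ measures the analysis sparsity of the training signals. A lower bound shows that the exponents of $\kappa$ and $s$ are optimal, and counterexamples show that neither the sparsity term nor the step size condition can be dropped. We also prove a depth-independent bound of order $\sqrt{Nn\log N/s}$. For arbitrary admissible step sizes, we replace $L$ by the sum of the step size multipliers.

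*Index Terms:* Compressed Sensing, analysis sparsity, deep unfolding, generalization error, covering numbers.

## I. Introduction

In *Compressed Sensing* (CS), a signal $x\in\mathbb R^n$ is estimated from measurements $y=Ax+e\in\mathbb R^m$, with $m<n$. *Deep unfolding* [2] turns a fixed number of iterations of a CS solver into a network, some of whose ingredients are learned from examples.

Kouni and Panagakis [1] unfolded the analysis-$l_1$ solver of [3]. Their network, DECONET, learns an analysis operator $W$ with $N>n$ rows. Its generalization error is at most of order $\sqrt{NnL/s}$ [1, Theorem IV.12]. This guarantee weakens as the depth $L$ and the redundancy $N$ grow, although the experiments of [1] show that both improve the reconstruction. The conclusion of [1] asks whether the bound is tight, and whether it can be made independent of $L$, of $N$, or of both.

In this paper, we show that the sparsity which $W$ achieves on the training set can take the place of both parameters. Our contributions are the following.

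1. Under the hypotheses of [1], we replace $L$ by the sum $T$ of the step size multipliers (Theorem IV.9). For the update rule of the original algorithm, $T=O(\log L)$. For the multipliers used in the experiments of [1], $T<2.1$.
2. For constant effective step sizes and arbitrary multipliers, we prove one bound that is independent of $L$ and one that is independent of both $L$ and $N$ (Theorem IV.10). The latter is our main result. It needs no strict contraction and no lower frame bound.
3. We show that its rate $\sqrt\kappa\,s^{-1/8}$ is attained up to a factor $\log s$, in dimension $n=O(\log s)$ (Theorem V.1). We also show that no such bound holds without the sparsity term, or if a single step size is halved (Proposition V.2).

| Network | Reference | Dependence on $N,L,s$ |
|---|---|---|
| ISTA, orthogonal dictionary | [4] | $\sqrt{\log L/s}$ |
| ADMM-DAD | [7] | $\sqrt{NL/s}$ |
| DECONET | [1] | $\sqrt{NL/s}$ |
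| DECONET | Theorem IV.9 | $\sqrt{NT/s}$ |
| DECONET, constant effective steps | Theorem IV.10 | $\min\{\sqrt{N\log N/s},\ \sqrt{1+\kappa}\,(\log s/s)^{1/8}\}$ |

*Table I: Generalization error bounds for unfolding networks, with the signal dimension fixed.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Z\|_{2\to\infty}$ for the largest Euclidean norm of a row of $Z$. Vertical concatenation is $[V;U]$, and $\mathcal B_\Lambda=\{W\in\mathbb R^{N\times n}:\|W\|\le\Lambda\}$. Truncation $\mathcal T(t,\tau)=\mathrm{sign}(t)\min\{|t|,\tau\}$ and soft thresholding $\mathcal S(t,\tau)=t-\mathcal T(t,\tau)$ act componentwise. When two objects $f,f'$ are compared, $\Delta f=f-f'$. The constants $C,C_1,C_2$, and those hidden in $\lesssim$, depend at most on the number $\sigma$ of Assumption III.1.

## II. Related Work: From Parameter Counting to Size-Independent Bounds

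### A. Generalization of Unfolding Networks

Bounds for ISTA-based networks that are logarithmic in the depth were proved in [4], [5]; see the survey [6]. For analysis-based networks, the bounds of [1], [7], [8] grow like $\sqrt{NL}$. These works estimate the Lipschitz constant of the decoder in its parameters and then cover the parameter set, so the number of parameters appears in the result. Theorem IV.9 refines this approach.

Bounds that do not grow with the depth are known under suitable restrictions on the weight norms [9], for strongly convex quadratic problems [10], and for contractive implicit networks [11]. The dual problem behind DECONET is not strongly convex, since its quadratic part has rank at most $n<N$.

### B. Size-Independent Bounds and Sparsification

For feedforward networks, Golowich, Rakhlin and Shamir [12] obtained independence of width and depth at the price of a slower rate in $s$, assuming a bounded product of Frobenius norms. Shamir [13] recently constructed width-independent covers by sampling neurons. His bound contains a sum over the layers.

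We also sample rows, following Maurey's empirical method [14]. Our change of coordinates uses the determinant argument of Lewis [15]. Related changes of density underlie the sparsification of $l_1$-norms [16] and of Huber-type objectives [17]. Those results preserve objective values, whereas we must preserve an iterate at an arbitrary depth. For this we use a discrete form of the monotonicity of the stop operator from hysteresis theory [18].

## III. DECONET and Its Step Size Schedules

Fix $A\ne0$, a smoothing parameter $\mu>0$, a noise level $\varepsilon\ge0$ and a depth $L\ge1$. Fix also step sizes $t_k^1,t_k^2>0$ and multipliers $\theta_k\in(0,1]$, with $\theta_0=1$. The *effective step sizes* are $a_k=t_k^1/(\mu\theta_k)$ and $b_k=t_k^2/(\mu\theta_k)$, denoted $c_{1,k},c_{2,k}$ in [1].

We follow [1, Algorithm 1 and Eq. (15)]. The dual variables lie in $\mathbb R^N\times\mathbb R^m$ and satisfy

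$$u_0=z_0=0,\qquad w_k=(1-\theta_k)u_k+\theta_kz_k,\qquad u_{k+1}=(1-\theta_k)u_k+\theta_kz_{k+1},\tag{1}$$

where

$$\begin{aligned}\hat x_k&=A^Ty+\mu^{-1}(W^Tw_k^1-A^Tw_k^2),\\ z_{k+1}^1&=\mathcal T(w_k^1-\mu a_kW\hat x_k,\ \mu a_k),\\ z_{k+1}^2&=\mathcal S(w_k^2-\mu b_k(y-A\hat x_k),\ \mu b_k\varepsilon).\end{aligned}\tag{2}$$

The decoder is $h_W(y)=\psi(\hat x_L)$, where $\psi$ is the projection onto the Euclidean ball of radius $B_{\rm out}$.

We call a schedule *admissible* if $a_k\Lambda^2\le1$ and $b_k\|A\|^2\le1$ for all $k$, as required in the analysis of [1]. Its *effective depth* is

$$T=\sum_{k=0}^L\theta_k\in[1,L+1].$$

Our main result concerns the following setting.

**Assumption III.1.** The effective step sizes $a_k=a$ and $b_k=b$ are constant. Moreover, for some $\sigma\in(0,1]$,

$$a\Lambda^2+b\|A\|^2\le2-\sigma,\qquad \|e\|_\infty\le(1-\sigma)\varepsilon\quad\text{almost surely}.$$

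Constancy makes all layers address the same dual problem, and the multipliers remain arbitrary. Every constant admissible schedule satisfies the first inequality for some $\sigma$, unless $a\Lambda^2=b\|A\|^2=1$. The second inequality includes the noiseless case. For a fixed noise vector with $\|e\|\le\varepsilon$, as in [1], it holds for some $\sigma$ unless $e$ has exactly one nonzero entry, of modulus $\varepsilon$.

## IV. Generalization Analysis of DECONET

### A. Hypothesis Class and Chaining

The hypothesis class is $\mathcal H^L=\{h_W:W\in\mathcal B_\Lambda\}$. The training pairs $(x_j,y_j)_{j=1}^s$, $s\ge3$, are drawn independently from a distribution $\mathcal D$. Let $B\ge B_{\rm out}$ be an almost sure bound on $\|x\|$, $\|A^Ty\|$ and $\|y\|/\|A\|$.

The loss $\ell_W(x,y)=\|h_W(y)-x\|^2$ lies in $[0,4B^2]$ and is $4B$-Lipschitz in the output. The generalization error is

$$\mathrm{GE}(h_W)=\Big|\mathbb E\,\ell_W(x,y)-\frac1s\sum_{j=1}^s\ell_W(x_j,y_j)\Big|.$$

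We use the standard combination of the Rademacher complexity bound with Dudley's inequality.

**Lemma IV.1** ([19, Theorem 26.5], [20, Lemma A.5]). *Let $\mathcal F$ be a class of functions with values in $[0,4B^2]$. Suppose that its empirical $L_2$ covering number at level $t$ is almost surely at most $e^{H(t)}$. Let $t_0\in[0,4B^2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the true and empirical means of every $f\in\mathcal F$ differ by at most*

$$C\Big(t_0+\frac1{\sqrt s}\int_{t_0}^{4B^2}\sqrt{H(t)}\,dt+B^2\sqrt{\frac{\log(2/\delta)}s}\Big).$$

### B. Boundedness of the Iterates

We call any triple of sequences satisfying (1) a *chain*. Coordinates and differences of chains are chains. Put $\beta_0=0$ and $\beta_k=(1-\theta_{k-1})\theta_k$. For a horizon $J$, define weights backwards by

$$\lambda_J^J=1,\qquad\lambda_k^J=\theta_k+\beta_{k+1}\lambda_{k+1}^J .$$

Then $\theta_k\le\lambda_k^J\le\min\{1,\theta_k+\theta_{k+1}\}$ for $k<J$.

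**Lemma IV.2.** *For every chain and every convex function $\Psi$,*

$$\Psi(w_J)\le\Psi(0)+\sum_{k<J}\lambda_k^J\big(\Psi(z_{k+1})-\Psi(w_k)\big).$$

*In particular,*

$$\sum_{k<J}\lambda_k^J\big(\|w_k\|^2-\|z_{k+1}\|^2\big)\le0,\qquad\|w_J\|\le\sum_{k<J}\lambda_k^J\|z_{k+1}-w_k\|.\tag{3}$$

*Proof.* Drop the superscript and set $\Pi_k=(1-\lambda_k\theta_k)\Psi(u_k)+\lambda_k\theta_k\Psi(z_k)$. Convexity and (1) give

$$\Pi_{k+1}\le(1-\lambda_k)\Psi(u_k)+\lambda_k\Psi(z_{k+1}),\qquad\Pi_k\ge(1-\lambda_k)\Psi(u_k)+\lambda_k\Psi(w_k).$$

Subtract and sum, noting that $\Pi_0=\Psi(0)$ and $\Pi_J\ge\Psi(w_J)$. For (3), take $\Psi=\|\cdot\|^2$ and $\Psi=\|\cdot\|$. ∎

**Normalization.** Let Assumption III.1 hold. Fix $\kappa\ge0$, an operator $W\in\mathcal B_\Lambda$ and a pair $(x,y)$ with $\|Wx\|_1\le\kappa$. Set

$$D=\sqrt{B^2+a\kappa}.$$

We divide $x,y,e,\varepsilon,\hat x_k$ by $D$, and the two blocks of the dual variables by $\mu D\sqrt a$ and $-\mu D\sqrt b$, keeping their names. Put

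$$V=\sqrt a\,W,\quad U=\sqrt b\,A,\quad K=[V;U],\quad c=\sqrt a/D,\quad\bar e=\sqrt b\,e,\quad\bar\varepsilon=\sqrt b\,\varepsilon.$$

Now $\|x\|$, $\|A^Ty\|$ and $c\|Vx\|_1$ are at most $1$, and $\|K\|^2\le2-\sigma$.

For $w=(p,q)$, let $\hat x(w)=A^Ty+K^Tw$ and $\zeta(w)=\hat x(w)-x$. Then (2) reads $z_{k+1}=\mathcal G(w_k)$, where

$$\mathcal G(w)=(p^+,q^+)=\big(\mathcal T(p-V\hat x(w),c),\ \mathcal S(q-U\zeta(w)+\bar e,\bar\varepsilon)\big).\tag{4}$$

Write $R(w)=w-\mathcal G(w)$, $R_k=R(w_k)$ and $\zeta_k=\zeta(w_k)$. Since $\|\Delta\mathcal G\|\le\|(I-KK^T)\Delta w\|$, any two points $w,w'$ satisfy

$$\sigma\|\Delta\hat x\|^2\le\|\Delta w\|^2-\|\Delta\mathcal G\|^2\le2\langle\Delta w,\Delta R\rangle.\tag{5}$$

In particular, $\mathcal G$ is nonexpansive.

For the analysis, we continue the iteration with $\theta_k=1$ for $k>L$, so that $w_{L+i}=\mathcal G^i(w_L)$. From now on,

$$J=L+\lceil T\rceil,\qquad\lambda_k=\lambda_k^J,\qquad\mathrm{Av}\,\phi=\frac1T\sum_{k<J}\lambda_k\phi_k .$$

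We have $\lambda_k=1$ for $L\le k\le J$, and $\sum_{i<k}\lambda_i^k\le6T$ for all $k\le J$.

We next introduce a norm adapted to $W$. Let $v_i$ be the rows of $V$, and let $\rho=\min\{\sqrt T,1/\bar\varepsilon\}$, with $1/0=\infty$. For $t\in\mathbb R^N$, and for a vector or matrix $Z$ with $n$ rows, define

$$\|t\|_\star=\min_{t=t'+t''}\big(\sqrt T\|t'\|+c\|t''\|_1\big),\qquad\|Z\|_W=\|Z\|+\big\|(\|Z^Tv_i\|)_{i\le N}\big\|_\star+\rho\|UZ\|_{2\to\infty}.$$

The norm $\|\cdot\|_\star$ is monotone in the moduli of the coordinates, so $\|\cdot\|_W$ is a norm.

**Lemma IV.3.** *For all $k\le J$:*

1. $\sum_{i<k}\lambda_i^k\|R_i\|^2\lesssim1$ *and* $\|R_k\|+\|\zeta_k\|\lesssim1$;
2. $\|w_k\|\lesssim\sqrt T$ *and* $\|q_k\|\lesssim\rho$;
3. $\|\zeta_k\|_W\lesssim1+\sqrt T\|R_k\|$.

*Proof.* The map $\mathcal G$ is a proximal gradient step of unit length for

$$F(w)=\tfrac12\|\zeta(w)\|^2+\langle p,Vx\rangle-\langle q,\bar e\rangle+\bar\varepsilon\|q\|_1$$

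on the set $\{\|p\|_\infty\le c\}$, which contains all iterates. The smooth part has a $(2-\sigma)$-Lipschitz gradient. On this set, the descent lemma and our assumptions give

$$F(\mathcal G(w))\le F(w)-\tfrac\sigma2\|R(w)\|^2,\qquad F(w)\ge\tfrac12\|\zeta(w)\|^2+\sigma\bar\varepsilon\|q\|_1-1 .$$

Since $F(0)\le2$, Lemma IV.2 yields

$$F(z_{k+1})+\tfrac\sigma2\|R_k\|^2\le F(w_k)\le2-\tfrac\sigma2\sum_{i<k}\lambda_i^k\|R_i\|^2 .$$

This proves part 1, as well as $\|\zeta(z_{k+1})\|\lesssim1$ and $\bar\varepsilon\|q_k\|_1\lesssim1$. Part 2 follows from (3) and Cauchy–Schwarz.

For part 3, omit the index $k$ and put $z=\mathcal G(w)$. By (4),

$$R=(V\zeta+Vx+\nu,\ U\zeta-\bar e+\tilde\nu),$$

where $\langle p^+,\nu\rangle=c\|\nu\|_1$, $\langle q^+,\tilde\nu\rangle=\bar\varepsilon\|q^+\|_1$ and $\|\tilde\nu\|_\infty\le\bar\varepsilon$. Consequently,

$$\langle z,R\rangle\ge\langle K^Tz,\zeta\rangle-1+c\|\nu\|_1 .$$

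The vector $K^Tz=\zeta(z)-\zeta(0)$ is bounded, and $\|z\|\lesssim\sqrt T$. Hence $c\|\nu\|_1\lesssim1+\sqrt T\|R\|$. The claim follows from

$$\|V\zeta\|_\star\le\sqrt T\|R\|+c\|\nu\|_1+1,\qquad\|U\zeta\|_\infty\le\|R\|+2\bar\varepsilon.\qquad∎$$

### C. Stability Results

The first result applies to every admissible schedule and is stated in the original units.

**Lemma IV.4.** *For an admissible schedule and $W,W'\in\mathcal B_\Lambda$,*

$$\|h_W(y)-h_{W'}(y)\|\le18Be^{16T}\|W-W'\|/\Lambda .$$

*Proof.* Suppose that a chain satisfies $\|z_{k+1}\|\le3\|w_k\|+G$ for $k<L$. Put $m_k=\max\{\|u_k\|+G,(\|z_k\|+G)/3\}$. Then (1) gives $\|w_k\|+G\le(1+2\theta_k)m_k$ and $m_{k+1}\le(1+8\theta_k)m_k$. Therefore $\|w_k\|\le Ge^{8T}$ for $k\le L$.

Multiply the two dual blocks in (2) by $\Lambda/\mu$ and $-\|A\|/\mu$, and let $\bar K=[W/\Lambda;A/\|A\|]$. Then $\|\bar K\|^2\le2$ and $\hat x_k=A^Ty+\bar K^Tw_k$. Moreover, $z_{k+1}$ is the image of

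$$w_k-\mathrm{diag}(a_k\Lambda^2I,\ b_k\|A\|^2I)\big(\bar K\hat x_k-(0,y/\|A\|)\big)$$

under a 1-Lipschitz map that fixes $0$ and does not depend on $W$. The first paragraph thus applies with $G=3B$.

It then applies to the difference of the two chains with $G=10Be^{8T}\|\Delta\bar K\|$, because $\|\Delta(\bar K\bar K^T)\|\le2\sqrt2\|\Delta\bar K\|$. Finally, $\|\Delta\hat x_L\|\le\sqrt2\|\Delta w_L\|+\|\Delta\bar K\|\|w_L'\|$. ∎

We return to the normalized setting. The next lemma allows us to pass from an average over layers to the last layer.

**Lemma IV.5.** *We have $\|R_L\|^2\lesssim1/T$, and $\|\hat x_{L+i}-\hat x_L\|^2\lesssim i/T$ for all $i\ge0$.*

*Proof.* Let $d_k=z_{k+1}-u_k$ and $d_{-1}=0$. By (1),

$$z_{k+1}-u_{k+1}=(1-\theta_k)d_k,\qquad d_k=\beta_kd_{k-1}-R_k,$$
$$w_{k+1}-w_k=\theta_{k+1}(z_{k+1}-u_{k+1})+\theta_k(z_{k+1}-z_k).$$

Put $Y_k=\|z_{k+1}-z_k\|+(1-\theta_k)\|z_k-u_k\|$, so that $\|R_k\|\le Y_k$. Since $\mathcal G$ is nonexpansive,

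$$Y_{k+1}\le(1-\theta_k)\|d_k\|+\theta_k\|z_{k+1}-z_k\|\le\min\{Y_k,\ \|d_k\|+\beta_k\|d_{k-1}\|\}.\tag{6}$$

Both bounds in the minimum follow from $d_k=(z_{k+1}-z_k)+(z_k-u_k)$.

Consider the vectors $\mathbf d=(\sqrt{\lambda_k}\|d_k\|)_{k<L}$ and $\mathbf r=(\sqrt{\lambda_k}\|R_k\|)_{k<L}$, and the weighted shift $(S\mathbf d)_k=\sqrt{\beta_k}\,\mathbf d_{k-1}$. As $\beta_k\lambda_k\le\lambda_{k-1}$, we have entrywise

$$\mathbf d\le\mathbf r+S\mathbf d\le\mathbf r+S\mathbf r+S^2\mathbf d .$$

Here $\|S\|\le1$. Also $\|S^2\|\le1/2$, since $\beta_k\beta_{k-1}\le(1-\theta_{k-1})\theta_{k-1}\le1/4$. Thus $\|\mathbf d\|\le4\|\mathbf r\|\lesssim1$. Since $\sum_{k<L}\lambda_k\ge T-\theta_L\ge T/2$, (6) gives

$$\tfrac T2\|R_L\|^2\le\sum_{k<L}\lambda_kY_{k+1}^2\le\|\mathbf d+S\mathbf d\|^2\lesssim1 .$$

Nonexpansiveness gives $\|R_{L+i}\|\le\|R_L\|$, and hence $\|w_{L+i}-w_L\|\le i\|R_L\|$. The second claim now follows from (5). ∎

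Each row of $W$ drives a scalar chain. A *unit* with gain $\alpha>0$, capacity $\tau>0$ and input $(\phi_k)$ is a scalar chain in which $f_k:=w_k$ and $f_k^+:=z_{k+1}$ satisfy

$$f_k^+=\mathcal T(f_k-\alpha\phi_k,\tau),\qquad k<J.$$

Its *energy* is $\mathcal E=\alpha^{-1}\sum_{k<J}\lambda_k(f_k-f_k^+)^2$.

Given a mesh $\iota\in(0,1)$, divide $(0,\infty)$ into the following *cells*: $(0,\iota]$, $[\iota^{-2},\infty)$, and $O(\iota^{-2})$ intervals whose endpoints have ratio at most $1+\iota$. The number of cells does not depend on $T$.

**Lemma IV.6.** *Let $Q\ge1$. Consider two units, each satisfying*

$$\alpha\le Q,\qquad\tau\le Q\min\{1,T\alpha\},\qquad\mathrm{Av}\,\phi^2\le Q^2.\tag{7}$$

*If $|\Delta\tau|\le\iota$, and $T\alpha$ and $T\alpha'$ lie in the same cell, then*

$$\mathrm{Av}(\Delta f\,\Delta\phi)\le\tfrac\alpha2\,\mathrm{Av}\big((\Delta\phi)^2\big)+CQ^2\iota\,(1+\mathcal E+\mathcal E').$$

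*Proof.* In the cell $(0,\iota]$ we have $|f|,|f'|\le Q\iota$, and Cauchy–Schwarz suffices.

For the other cells, put $r=f-f^+$ and $\nu=r/\alpha-\phi$. Since $|f|\le\tau$, we have $|r|/\alpha\le|\phi|$, $|\nu|\le|\phi|$ and $f^+\nu=\tau|\nu|$. Hence $-\Delta f^+\Delta\nu\le\iota(|\phi|+|\phi'|)$, and

$$\Delta f\,\Delta\phi\le\Delta f^+\Big(\frac r\alpha-\frac{r'}{\alpha'}\Big)+\Delta r\,\Delta\phi+\iota(|\phi|+|\phi'|).\tag{8}$$

In the cell $[\iota^{-2},\infty)$ we have $\mathrm{Av}((r/\alpha)^2)=\mathcal E/(T\alpha)\le\iota^2\mathcal E$, and so $\mathrm{Av}\,r^2\le Q^2\iota^2\mathcal E$. The same holds for the second unit. Applying Cauchy–Schwarz to each term of (8) gives the claim.

In the remaining cells, $|r'/\alpha-r'/\alpha'|\le\iota|\phi'|$. We may therefore replace $\alpha'$ by $\alpha$ in (8), at an averaged cost of $CQ^2\iota$. Then

$$\frac{\Delta f^+\Delta r}\alpha+\Delta r\,\Delta\phi\le\frac{(\Delta f)^2-(\Delta f^+)^2}{2\alpha}+\frac\alpha2(\Delta\phi)^2 .$$

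The first term on the right has nonpositive average by (3). ∎

### D. Covering Numbers

We first choose coordinates in which both the rows and the iterates are controlled. The argument is that of Lewis [15].

**Lemma IV.7.** *There is an invertible $E\in\mathbb R^{n\times n}$ with $\|E\|_W\le1$ and $\|E^{-1}\zeta\|\le n\|\zeta\|_W$ for all $\zeta\in\mathbb R^n$.*

*Proof.* Let $E$ maximize the determinant subject to $\|E\|_W\le1$. For every $Z$ and $t>0$, we have $\det(E+tZ)\le(1+t\|Z\|_W)^n\det E$. Differentiating at $0$ gives $\mathrm{tr}(E^{-1}Z)\le n\|Z\|_W$. Take $Z=\zeta u^T$ with $\|u\|=1$, for which $\|Z\|_W=\|\zeta\|_W$. ∎

**Proposition IV.8.** *Let Assumption III.1 hold. Fix the sample, a set $I\subseteq\{1,\dots,s\}$, $\kappa\ge0$ and $\gamma\in(0,1]$. Put $D=\sqrt{B^2+a\kappa}$ and $M=\min\{N,\lceil n^2\gamma^{-8}\rceil\}$. The set*

$$\{W\in\mathcal B_\Lambda:\ \|Wx_j\|_1\le\kappa\ \text{ for all }j\in I\}$$

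*splits into at most $\exp(CnM\log(2M/\gamma))$ classes, such that any $W,W'$ in one class satisfy*

$$\frac1s\sum_{j\in I}\|h_W(y_j)-h_{W'}(y_j)\|^2\lesssim D^2\gamma^2 .$$

*Proof.* We use normalized variables. The operator $W=0$ forms its own class, and zero rows are discarded. We assign a short *sketch* to each $W$, and then compare operators with equal sketches.

*Step 1: Rows as units.* Among the $x_j$, $j\in I$, choose a basis of their span with maximal volume. Let $X\in\mathbb R^{n\times n}$ have these vectors, divided by $n$, as columns, padded with zeros. By Cramer's rule, $x_j=X\eta_j$ with $\|\eta_j\|_\infty\le n$. Neither $X$ nor $\eta_j$ depends on $W$.

With $E$ from Lemma IV.7, set

$$\varrho_i=\|E^Tv_i\|+\|X^Tv_i\|_1,\qquad\omega_i=\min\{T\varrho_i^2,c\varrho_i\}+\|v_i\|^2/n .$$

Then $0<\varrho_i\le2\|v_i\|$. Also $\|\varrho\|_\star\le2$, because $c\sum_i\|X^Tv_i\|_1\le1$. For an optimal splitting $\varrho=\varrho'+\varrho''$, the minimum in $\omega_i$ is at most $4T(\varrho_i')^2+2c|\varrho_i''|$. Hence $\sum_i\omega_i\le22$.

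Let $\pi$ be the probability vector proportional to $\omega$ if $M<N$, and the uniform one if $M=N$. In both cases $\omega_i/\pi_i\le22M$. For the iterates of a sample $j\in I$, define

$$g_i=\frac{E^Tv_i}{\varrho_i},\quad\tilde g_i=\frac{X^Tv_i}{\varrho_i},\quad\xi_k=E^{-1}\zeta_k,\quad f_{k,i}=\frac{\varrho_ip_{k,i}}{\pi_i},\quad\phi_{k,i}=\langle g_i,\xi_k\rangle+\langle\tilde g_i,\eta_j\rangle .$$

By (4), $f_{\cdot,i}$ is a unit with input $\phi_{\cdot,i}$, gain $\alpha_i=\varrho_i^2/\pi_i\le88nM$ and capacity $c\varrho_i/\pi_i$. Lemmas IV.3 and IV.7 give

$$\|\xi_k\|+|\phi_{k,i}|\lesssim n(1+\sqrt T\|R_k\|),\qquad\mathrm{Av}\|\xi\|^2+\mathrm{Av}\,\phi_{\cdot,i}^2\lesssim n^2.\tag{9}$$

By (3), (9) and Lemma IV.3, there is $C_1\ge1$ such that, for $k<J$,

$$|f_{k,i}-\alpha_i\phi_{k,i}|\le\alpha_i\Big(\sum_{l<k}\lambda_l^k|\phi_{l,i}|+|\phi_{k,i}|\Big)\le C_1nT\alpha_i .$$

We may therefore lower the capacity to $\tau_i=\min\{c\varrho_i/\pi_i,\ C_1nT\alpha_i\}$ without changing any of these trajectories. Since $\tau_i\le C_1n\omega_i/\pi_i$, all units now satisfy (7) with $Q=CnM$.

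*Step 2: Sampling.* We choose a list of at most $M$ row indices, and write $\mathbb M$ for the mean over this list. Put

$$Z_k=E^TV^Tp_k-\mathbb M(g_if_{k,i}),\qquad\Sigma=\mathbb M(v_iv_i^T/\pi_i).$$

We claim that the list can be chosen so that

$$\frac1s\sum_{j\in I}\mathrm{Av}\|Z\|^2\lesssim\frac{\gamma^8}{n^2},\qquad\|\Sigma-V^TV\|\lesssim\gamma^4,\qquad\frac1s\sum_{j\in I}\mathbb M\,\mathcal E_i\lesssim1.\tag{10}$$

For each sample, $\sum_i\pi_i\mathcal E_i\le\sum_{k<J}\lambda_k\|R_k\|^2\lesssim1$. If $M=N$, list every row once. The first two quantities in (10) then vanish.

If $M<N$, draw $M$ indices independently from $\pi$. Both $Z_k$ and $\Sigma-V^TV$ have mean zero. Distinguishing the rows with $T\varrho_i\le c$ from the others, and using $|p_{k,i}|\le c$, we get

$$\mathbb E\|Z_k\|^2\le\frac1M\sum_i\frac{\varrho_i^2p_{k,i}^2}{\pi_i}\le\frac{22}M\Big(\frac{\|p_k\|^2}T+\sum_i\omega_i\Big)\lesssim\frac1M .$$

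Similarly, $\mathbb E\|\Sigma-V^TV\|_F^2\le M^{-1}\sum_i\|v_i\|^4/\pi_i\le44n^2/M$. By Markov's inequality, the three bounds in (10) hold together with positive probability.

*Step 3: The sketch.* Let $\iota=(\gamma/Q)^4$. The sketch records:

- the length of the list;
- the entries of $E$ and $\rho UE$, on a grid of mesh $\iota$;
- for each listed row, $\tau_i$ and the entries of $g_i,\tilde g_i$ on the same grid, and the cell of $T\alpha_i$.

All numbers placed on the grid lie in $[-Q,Q]$. Since $m<n\le M$, there are at most $\exp(CnM\log(2M/\gamma))$ sketches.

*Step 4: Comparison on average.* Let $W,W'$ have the same sketch, pair their listed rows in order, and fix $j\in I$. The iterates of $W$ satisfy

$$E^T\zeta_k=E^T\zeta_0+\mathbb M(g_if_{k,i})+(UE)^Tq_k+Z_k.\tag{11}$$

Those of $W'$ satisfy the analogous identity, with the same $\zeta_0$. Equality of the sketches gives $\|\Delta E\|\le n\iota$, $\rho\|U\Delta E\|\le n\iota$ and $\|\Delta g_i\|\le n\iota$. Moreover,

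$$E\Delta\xi=\Delta\zeta-(\Delta E)\xi',\qquad|\Delta\phi_i-\langle g_i,\Delta\xi\rangle|\le n\iota(\|\xi'\|+n).$$

Write $\approx$ between sequences whose averages $\mathrm{Av}$ differ by at most $CQ^4\iota=C\gamma^4$. Using (9), $\|\zeta\|\lesssim1$, $\|q\|\lesssim\rho$ and $|f_i|,\alpha_i\le Q$, we obtain

$$\begin{aligned}\langle\Delta(E^T(\zeta-\zeta_0)),\Delta\xi\rangle&\approx\|\Delta\zeta\|^2,&\langle\Delta(g_if_i),\Delta\xi\rangle&\approx\Delta f_i\,\Delta\phi_i,\\ \langle\Delta((UE)^Tq),\Delta\xi\rangle&\approx\langle\Delta q,U\Delta\zeta\rangle,&\mathbb M\big(\alpha_i(\Delta\phi_i)^2\big)&\approx\langle\Sigma\Delta\zeta,\Delta\zeta\rangle .\end{aligned}$$

The last relation also uses $\mathbb M(\alpha_ig_ig_i^T)=E^T\Sigma E$ and $\|\Sigma\|\lesssim1$. Subtracting the two identities (11) and taking the inner product with $\Delta\xi$ therefore gives

$$\|\Delta\zeta\|^2\approx\mathbb M(\Delta f_i\,\Delta\phi_i)+\langle\Delta q,U\Delta\zeta\rangle+\langle\Delta Z,\Delta\xi\rangle.\tag{12}$$

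By Lemma IV.6 and (10), the average of the first term on the right is at most

$$\tfrac12\mathrm{Av}\|V\Delta\zeta\|^2+C\gamma^4\big(1+\mathbb M(\mathcal E_i+\mathcal E_i')\big).$$

For the second term, square the inequality $\|\Delta q^+\|\le\|\Delta q-U\Delta\zeta\|$ and apply (3). Its average is at most $\frac12\mathrm{Av}\|U\Delta\zeta\|^2$.

These two quadratic terms sum to at most $(1-\sigma/2)\mathrm{Av}\|\Delta\zeta\|^2$, so they are absorbed by the left side of (12). We sum over $j$ and bound the last term by Cauchy–Schwarz, (9) and (10). This yields

$$\frac1s\sum_{j\in I}\mathrm{Av}\|\Delta\zeta\|^2\lesssim\gamma^4.\tag{13}$$

*Step 5: The last layer.* Let $i_0=\lceil\gamma^2T\rceil$. Recall that $\Delta\zeta_k=\Delta\hat x_k$, and that $\lambda_k=1$ for $k\ge L$. Lemma IV.5 gives

$$\|\Delta\hat x_L\|^2\lesssim\frac1{i_0}\sum_{i<i_0}\|\Delta\hat x_{L+i}\|^2+\frac{i_0-1}T\le\gamma^{-2}\mathrm{Av}\|\Delta\zeta\|^2+\gamma^2 .$$

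Combine this with (13), undo the normalization, and use that $\psi$ is 1-Lipschitz. ∎

### E. Generalization Error Bounds

**Theorem IV.9.** *For every admissible schedule, with probability at least $1-\delta$, all $W\in\mathcal B_\Lambda$ satisfy*

$$\mathrm{GE}(h_W)\le CB^2\sqrt{\frac{NnT+\log(2/\delta)}s},$$

*where $C$ is an absolute constant.*

*Proof.* The ball $\mathcal B_\Lambda$ has a $\Lambda r$-net of size at most $(1+2/r)^{Nn}$. By Lemma IV.4, we may take $H(t)=Nn\log(1+144B^2e^{16T}/t)$ and $t_0=0$ in Lemma IV.1. ∎

We now state the main result. For $W\in\mathcal B_\Lambda$, let

$$\kappa(W)=\max_{j\le s}\|Wx_j\|_1,$$

which can be computed after training.

**Theorem IV.10.** *Let Assumption III.1 hold, and let $N$, $L$ and the multipliers be arbitrary. With probability at least $1-\delta$, all $W\in\mathcal B_\Lambda$ satisfy*

$$\mathrm{GE}(h_W)\le CB^2\left[\min\left\{\sqrt{\frac{Nn\log\big(2N(1+a\Lambda/B)\big)}s},\ \sqrt{1+\frac{a\kappa(W)}{B^2}}\Big(\frac{n^3\log s}s\Big)^{1/8}\right\}+\sqrt{\frac{\log(2/\delta)}s}\right],$$

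*where $C$ depends only on $\sigma$.*

*Proof.* Within a class of Proposition IV.8, the losses restricted to $I$ are at empirical $L_2$ distance at most $C_2BD\gamma$. We take $C_2\ge4$, so that every level $t\le4B^2$ corresponds to some $\gamma\le1$.

*First bound.* Every $W$ satisfies $\|Wx\|_1\le\sqrt N\Lambda B$. Apply Proposition IV.8 with this value of $\kappa$ and $I=\{1,\dots,s\}$. It gives $H(t)\lesssim Nn\log(2C_2NBD/t)$, where $D^2/B^2=1+a\Lambda\sqrt N/B$. Now apply Lemma IV.1 with $t_0=0$ and failure probability $\delta/2$.

*Second bound.* Let $\gamma_0=(n^3\log s/s)^{1/8}$. We may assume $\gamma_0\le1$, since the bound is otherwise trivial. Fix $\kappa>0$ for now. We must account for test signals that are less sparse than the training signals.

By Talagrand's embedding theorem [16], there is $N_0\lesssim n\log(2n)$ such that every $W$ admits $\tilde W\in\mathbb R^{N_0\times n}$ with

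$$\tfrac12\|Wx\|_1\le\|\tilde Wx\|_1\le\|Wx\|_1\qquad\text{for all }x\in\mathbb R^n.$$

For each such pair $(W,\tilde W)$, let $\chi$ be the indicator of $\{x:\|\tilde Wx\|_1\le\kappa\}$. Consider the classes $\mathcal F_1=\{\chi\ell_W\}$ and $\mathcal F_2=\{4B^2(1-\chi)\}$.

Any $P$ affine functions on $\mathbb R^r$ have at most $(2P+1)^r$ sign patterns. Apply this to the $N_0s$ entries of the vectors $\tilde Wx_j$, viewed as functions of $\tilde W$. Once their signs are fixed, apply it again to the $s$ affine functions $\|\tilde Wx_j\|_1-\kappa$. It follows that $I=\{j:\chi(x_j)=1\}$ takes at most $\exp(Cn^3\log s)$ values.

For each such $I$, apply Proposition IV.8 with $2\kappa$, so that $D^2=B^2+2a\kappa$. Both classes then satisfy

$$H(C_2BD\gamma)\lesssim n^3\gamma^{-8}\log s,\qquad\gamma_0\le\gamma\le1 .$$

Take $t_0=\min\{C_2BD\gamma_0,4B^2\}$ in Lemma IV.1. Apart from the confidence term, the uniform deviation of each class is at most

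$$CBD\Big(\gamma_0+\gamma_0^4\int_{\gamma_0}^1\gamma^{-4}\,d\gamma\Big)\lesssim BD\gamma_0 .$$

We always have $\chi\ell_W\le\ell_W\le\chi\ell_W+4B^2(1-\chi)$. If $\kappa(W)\le\kappa$, both inequalities are equalities on the sample. Hence $\mathrm{GE}(h_W)$ is at most the sum of the two uniform deviations.

Finally, use $\kappa_i=2^iB^2/a$ for $i\ge0$, with failure probability $2^{-i-3}\delta$ for each class. The additional term $CB^2\sqrt{(i+1)/s}$ is absorbed in $CBD\gamma_0$. For each $W$, choose the smallest $i$ with $\kappa_i\ge\kappa(W)$. ∎

**Corollary IV.11.** *Let Assumption III.1 hold, and treat $a,\Lambda,B,\sigma,\delta$ as constants. With probability at least $1-\delta$, every $W\in\mathcal B_\Lambda$ for which all $Wx_j$ have at most $k\ge1$ nonzero entries satisfies*

$$\mathrm{GE}(h_W)=O\Big(\big(n^3k^2\log s/s\big)^{1/8}\Big),$$

*whatever the depth and the redundancy.*

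*Proof.* In this case $\kappa(W)\le\sqrt k\,\Lambda B$. ∎

**Comparison with related work.** Theorem IV.9 contains the rate of [1], since $T\le L+1$. The rule $\theta_{k+1}=2/(1+\sqrt{1+4/\theta_k^2})$ of [1, Algorithm 1] gives $\theta_k\le2/(k+2)$, and so $T\le2\log(L+2)$. This matches the depth dependence known for ISTA [4], [5]. The experiments of [1] use geometric multipliers with ratio below $0.52$, for which $T<2.1$.

Theorem IV.10 goes further, since it allows $T\to\infty$. Its second bound stays informative when the number $Nn$ of parameters is arbitrarily larger than $s$.

## V. Tightness of the Bounds

The exponent $1/8$ arises from three square roots: the sampling error, the estimate (13), and the passage to the last layer. We now construct networks in which all three losses occur together.

### A. Setup

Throughout this section,

$$A=[I_m\,|\,0],\quad e=0,\quad\varepsilon=0,\quad\mu=2,\quad t_k^1=t_k^2=\theta_k=1,\quad\Lambda=B=B_{\rm out}=1 .$$

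Assumption III.1 holds with $a=b=1/2$ and $\sigma=1$. We use the variables of (4) without dividing by $D$, so that $c=1/\sqrt2$ and $w_{k+1}=\mathcal G(w_k)$. Inequality (5) is unaffected. We identify linear functionals with vectors.

A *block* with functional $\ell$, capacity $\tau$ and multiplicity $r$ consists of $r$ rows of $W$ equal to $2\tau\ell/r$. These rows share one dual value $p$, and we call $P=-\sqrt2\,\tau p$ the *load* of the block. With the gain $\alpha=2\tau^2/r$, (4) becomes

$$\hat x=A^Ty+U^Tq-\sum_{\text{blocks}}P\ell,\qquad P^+=\mathcal T(P+\alpha\ell(\hat x),\tau),\qquad q^+=q-\frac{A\hat x-y}{\sqrt2}.\tag{14}$$

A block contributes $P^2/\alpha$ to $\|w\|^2$, $2\alpha\|\ell\|^2$ to $\|W\|_F^2$, and $2\tau|\ell(x)|$ to $\|Wx\|_1$. Large multiplicities thus ensure $W\in\mathcal B_1$ without changing $\|Wx\|_1$.

### B. Lower Bounds

**Theorem V.1.** *Let $s\ge3$, $\kappa\ge12$, $m=\lceil\log_2s\rceil+2$ and $n=m+3$. There are $N$, $L$ and a distribution $\mathcal D$ with the following property. With probability at least $1-e^{-s/128}$, some $W\in\mathcal B_1$ satisfies $\|Wx\|_1\le\kappa$ on the support of $\mathcal D$, and*

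$$\mathrm{GE}(h_W)\gtrsim\min\Big\{1,\ \sqrt{\frac\kappa{\log s}}\ s^{-1/8}\Big\}.$$

In this dimension, Theorem IV.10 gives the upper bound $C\min\{1,\sqrt{\kappa\log s}\,s^{-1/8}\}$ at fixed confidence. The two bounds differ by at most a factor $C\log s$.

*Proof.* Let $d=m-1$, so that $2s\le2^d<4s$. Draw $o\in\{\pm1\}^d$ and $\varsigma\in\{\pm1\}$ uniformly and independently, and set

$$y=(1,o)/\sqrt{2m},\qquad x=(y,0,0,\varsigma/\sqrt2).$$

Affine functions of $o$, including constants, are linear functionals of the first $m$ coordinates. We denote the last three coordinate functionals by $\chi_1,\chi_2,\chi_3$. Put

$$\Gamma=\lfloor\sqrt{\kappa/12}\rfloor,\qquad\eta=\tfrac18\min\{\Gamma2^{-d/4}/m,\ 1/\Gamma\},\qquad H=\sqrt{\Gamma/\eta}.$$

*Step 1: The operator.* Fix $\Phi:\{\pm1\}^d\to\{0,1\}$. By Parseval's identity, its Fourier coefficients have $l_1$-norm at most $2^{d/2}$. A parity $\prod_{i\in S}o_i$ is a function of $\sum_{i\in S}o_i$ that jumps by $\pm2$ between consecutive values. It is therefore a signed sum of the $|S|$ sign functions centred at the midpoints, plus a constant in $\{0,1\}$. Consequently,

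$$\Phi(o)=\sum_l\omega_l\,\mathrm{sign}\,\vartheta_l(o),\qquad\omega_l>0,\qquad\sum_l\omega_l\le m2^{d/2},$$

where each $\vartheta_l$ is affine and $1\le|\vartheta_l|\le2d$ on the cube. Let $W$ consist of the following blocks.

| Block | Functional | Capacity |
|---|---|---|
| memory $l$ | $\vartheta_l-\chi_1/(2\eta)$ | $2\eta^2\omega_l$ |
| 1 | $\ell_1=\Gamma+\chi_1+H\chi_2$ | $\Gamma$ |
| 2 | $\ell_2=\Gamma+\chi_1-H\chi_2$ | $2\Gamma$ |
| 3 | $\ell_3=\Gamma-2\chi_1$ | $2\Gamma$ |
| 4 | $\ell_4=\chi_2-\chi_3$ | $1$ |

The memory blocks will write $\eta\Phi(o)$ into $\chi_1$. When $\Phi(o)=1$, block 1 then saturates slightly early. The factor $H$ amplifies the resulting imbalance, and block 4 copies it to $\chi_3$.

Blocks 1–3 have multiplicity $2\tau^2L$, and hence gain $1/L$. The other blocks have multiplicities independent of $L$, large enough that together they contribute at most $1/2$ to $\|W\|_F^2$. Thus $W\in\mathcal B_1$ for large $L$. On the support of $\mathcal D$,

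$$\tfrac12\|Wx\|_1\le4\eta^2dm2^{d/2}+5\Gamma^2+1/\sqrt2\le6\Gamma^2\le\kappa/2 .$$

*Step 2: A reference path.* Fix $o$. We define a state $\tilde w(t)$ for $t\in[0,1]$. Keep the memory loads at $2\eta^2\omega_l\,\mathrm{sign}\,\vartheta_l(o)$, put $P_4=H(P_2-P_1)/2$, and choose $q$ so that $A\hat x=y$. By (14),

$$\chi_1=\eta\Phi(o)-P_1-P_2+2P_3,\qquad\chi_2=\chi_3=H(P_2-P_1)/2 .$$

For $i=1,2,3$, let $P_i(0)=0$ and $\dot P_i=\ell_i$, except that $P_1$ is frozen once it reaches $\Gamma$.

If $\Phi(o)=0$, then $P_1=P_2=P_3=\Gamma t$ and $\chi_1=\chi_2=\chi_3=0$.

If $\Phi(o)=1$, then initially

$$\chi_1=\eta e^{-6t},\qquad\chi_2=0,\qquad P_1=P_2=\Gamma t+\eta(1-e^{-6t})/6 .$$

Since $\eta\le\Gamma/8$, the load $P_1$ reaches $\Gamma$ at a time $t^*\ge47/48$, with $\Gamma(1-t^*)\in[\eta/7,\eta/6]$.

As long as $|\chi_1|\le2\eta$ and $H|\chi_2|\le\Gamma/4$, the values $\ell_1,\ell_2,\ell_3$ lie in $[\Gamma/2,3\Gamma/2]$. After $t^*$, this gives $|\dot\chi_1|\le5\Gamma/2$ and $\dot\chi_2\in[H\Gamma/4,3H\Gamma/4]$. Integrating yields $|\chi_1|\le17\eta/12$ and $0\le H\chi_2\le\Gamma/8$. The two conditions therefore persist until $t=1$, and

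$$\gamma_*:=\chi_3(1)\in\big[\sqrt{\Gamma\eta}/28,\ \sqrt{\Gamma\eta}/8\big].$$

In both cases, all loads respect their capacities and $\|\hat x\|<1$.

*Step 3: The network follows the path.* In this step, $O(\cdot)$ may depend on everything except $L$.

At $\tilde w(t)$, the map (14) fixes the memory loads, because $|\chi_1|/(2\eta)\le|\vartheta_l|$. It also fixes $P_4$ and $q$. These components are Lipschitz in $t$. For $i\le3$, the value $\ell_i(t)$ is positive and Lipschitz, and $P_i(t)=\min\{\int_0^t\ell_i,\tau_i\}$. One step of (14) thus reproduces $P_i(t+1/L)$ up to $O(L^{-2})$. It follows that

$$\|\tilde w(t+1/L)-\mathcal G(\tilde w(t))\|=O(1/L),\qquad\|\tilde w(0)\|=O(1),\qquad\|R(\tilde w(1))\|=O(L^{-1/2}).$$

Nonexpansiveness gives $\|w_L-\tilde w(1)\|=O(1)$. Since $\kappa$ does not depend on $L$, Lemma IV.5 gives $\|R_L\|=O(L^{-1/2})$. By (5), $\hat x_L\to\hat x(\tilde w(1))$. Hence

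$$\chi_3(h_W(y))\longrightarrow\gamma_*\Phi(o)\qquad\text{as }L\to\infty.$$

There are finitely many pairs $(\Phi,o)$, so one depth $L$ makes the error at most $\gamma_*/100$ for all of them. Padding with zero rows gives a common $N$.

*Step 4: Overfitting.* Given the sample, set $\Phi(o)=1$ exactly when $\sum_{j:o_j=o}\varsigma_j>0$. Then

$$Z:=\sum_j\varsigma_j\Phi(o_j)=\sum_o\Big(\sum_{j:o_j=o}\varsigma_j\Big)_+ .$$

Each $o_j$ is unique in the sample with probability at least $1/2$, so $\mathbb EZ\ge s/4$. Changing one sample changes $Z$ by at most $2$. McDiarmid's inequality gives $Z\ge s/8$ with probability at least $1-e^{-s/128}$.

Let $W^-$ be $W$ with its last column negated. This negates the last output coordinate and preserves the constraints on $W$. By the symmetry of $\varsigma$, the two decoders have equal true loss. Their training losses differ by

$$\frac{2\sqrt2}s\sum_j\varsigma_j\,\chi_3(h_W(y_j))\ge2\sqrt2\Big(\frac18-\frac1{100}\Big)\gamma_*\ge\frac{\gamma_*}4 .$$

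One of them therefore has generalization error at least $\gamma_*/8\gtrsim\min\{1,\Gamma2^{-d/8}/\sqrt m\}$. ∎

The next result shows that the sparsity term and the step size condition are needed even in a fixed dimension.

**Proposition V.2.** *Let $m=2$, $n=3$, $s\ge3$ and $\kappa>0$. In each of the following cases, there are $N$, $L$ and $\mathcal D$ such that every sample admits $W\in\mathcal B_1$ with $\mathrm{GE}(h_W)\ge1/10$.*

1. *The schedule is that of Section V-A, and $\|Wx\|_1$ is unrestricted.*
2. *The schedule is changed only by setting $t_{L-1}^1=1/2$, and $\|Wx\|_1\le\kappa$ is required on the support of $\mathcal D$.*

*Proof.* Let $o$ be uniform on $\{1,\dots,2s\}$ and $x=(1/2,o/(4s),0)$. Let $\chi$ be the last coordinate functional. Let $\Phi$ equal $0$ on the sample and $1$ elsewhere. We can write $\Phi=\sum_l\omega_l\,\mathrm{sign}\,\vartheta_l$, where $\omega_l>0$ and each $\vartheta_l(o)$ has the form $\pm(2o-2i+1)$.

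In case 1, use blocks with functionals $\vartheta_l-\chi$ and capacities $\omega_l/2$. Saturating each load with the sign of $\vartheta_l$, and choosing $q$ so that $A\hat x=y$, gives a fixed point of (14) with $\hat x=(y,\Phi/2)$.

In case 2, use blocks with functionals $\eta\vartheta_l-\chi$ and capacities $\omega_l$, where $\eta>0$ is small. Add one block with functional $\chi$ and capacity $2$. There is a fixed point with $\hat x=(y,0)$, at which the first blocks are saturated and the additional block has load $\Phi$. Also, $\|Wx\|_1=O(\eta)$.

In both cases, all fixed points share the same $\hat x$ by (5). This vector determines the saturated loads, and then the remaining load and $q$. So the fixed point is unique among the states of (14). The iterates are bounded and $R_k\to0$, so they converge to it.

In case 2, the last layer halves all gains and capacities. At the fixed point, it halves the saturated loads and leaves the additional load and $q$ unchanged. The output therefore tends to $(y+O(\eta),-\Phi/2)$.

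In both cases the loss approaches $\Phi/4$, whose training mean is $0$ and whose true mean is at least $1/8$. There are finitely many $\Phi$, so $\eta$, $N$ and $L$ can be chosen before the sample. ∎

## VI. Conclusion and Future Work

We answered the question of Kouni and Panagakis on removing the depth and the redundancy from the generalization bound of DECONET. With constant effective step sizes, the depth can be removed at the rate $s^{-1/2}$. The redundancy can then be replaced by the analysis sparsity of the training signals, at the rate $s^{-1/8}$. This exponent cannot be improved in any bound that is uniform in $N$ and $L$ and polynomial in $n$. For general admissible schedules, such a bound is impossible, but $L$ can be replaced by the effective depth.

We have not shown that the factor $n^3$ is optimal. Our lower bounds concern uniform convergence and use specially constructed operators. Faster rates may hold for well-conditioned frames, or for the operators selected by a particular training algorithm.
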